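\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{A short proof of the quantum dynamic capacity theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dynamic capacity theorem of Hsieh and Wilde gives a regularized formula
for the net rates of classical communication, quantum communication, and
entanglement that a finite-dimensional quantum channel can support. Existing
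proofs obtain the direct part from other coding or decoupling theorems, and
the converse from three chains of entropy inequalities. We give a short proof
of both parts that assumes no coding theorem. The direct part rests on one
variance computation for a Gaussian random vector, which yields the encoder
and a joint decoder for the classical and quantum messages. The converse
evaluates the success test of a code on three operators, one for each
inequality of the theorem. It needs no continuity bound for entropy, and it
places no limit on the amounts of the noiseless resources used as catalysts.
\end{abstract}

\section{Introduction}

A basic problem of quantum Shannon theory is to find the rates at which many
uses of a noisy channel can be exchanged for noiseless resources. Hsieh and
Wilde solved it, up to regularization, for protocols that may generate or
consume forward classical communication, forward quantum communication, and
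entanglement~\cite{HW10a,HW10b}. Their result is the dynamic capacity theorem.
Wilde and Hsieh later replaced the original octant-by-octant converse with a
single entropic argument for catalytic protocols~\cite{WH12}. Chapter~25 of
Wilde's book~\cite{W17} gives the textbook form of that proof, and
Ref.~\cite{W26} recently carried the method over to shared states.

A complete proof along these lines is still long. The direct part needs the
``classically-enhanced father protocol,'' which Ref.~\cite{HW10a} assembles
from a classical code and entanglement-assisted quantum codes.
Ref.~\cite{W17} obtains it from the Holevo--Schumacher--Westmoreland theorem,
entanglement-assisted classical coding, and coherent communication. Wakakuwa
and Nakata~\cite{WN20} (see also Ref.~\cite{NWY}) treat both messages at once,
by means of smooth entropies and their randomized partial decoupling
theorem~\cite{WN19}. The entropic converse needs the Alicki--Fannes
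inequality, a separate chain of inequalities for each of three bounds, and a
reduction from mixed to pure ensembles.

Our purpose is to shorten both halves. For the direct part, we use the fact
that the variance of one marginal of a bipartite Gaussian vector equals the
purity of the mean of the other marginal. This identity and Uhlmann's theorem
take the place of all the coding theorems above. No packing lemma, Haar
integral, method of types, or successive decoding is involved. For the
converse, we write the three information quantities as relative entropies from
one state to three operators. A trace computation then bounds the weight that
each operator gives to successful decoding. The resulting error term involves
only the \emph{net} rates. The Alicki--Fannes term, by contrast, grows with
the gross rates, so that the entropic converse has to keep these under
control.

Several ingredients have well-known sources. Hayden, Shor, and Winter built
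quantum codes from Gaussian vectors, and analyzed them with a packing lemma and
an uncertainty relation~\cite{HSW08}. Bounding a trace norm by a second moment
on typical subspaces is the usual pattern of decoupling
proofs~\cite{ADHW,HHWY}, and Dupuis used decoupling to find encoders as well as
decoders~\cite{D10}. Decoupling conditions for classical and for hybrid
messages come from Refs.~\cite{DST} and~\cite{WN19,WN20}, respectively.
Viewing a decoder as a hypothesis test is the ``meta-converse''
method~\cite{PPV,WR12,SW13,MW14}. From Refs.~\cite{HW10b,WH12} we keep the
reduction to a corner point and the grouping of registers in the converse. The
contribution here is the derivation of the corner point from the Gaussian
identity alone, together with the three trace bounds for catalytic codes.

The paper proceeds as follows. Section~\ref{sec:def} lists the standard facts
that we use. Sections~\ref{sec:task} and~\ref{sec:theorem} recall the task and
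the theorem. Section~\ref{sec:direct} proves the direct part,
Section~\ref{sec:converse} proves the converse, and a short conclusion follows.

\section{Definitions and notation}
\label{sec:def}

All systems are finite-dimensional and logarithms are base two. A system $F$
has dimension $|F|$ and maximally mixed state $\pi^F$. For a vector
$\ket\alpha$, normalized or not, we write $\alpha\equiv\proj\alpha$.
Superscripts indicate marginals. The states $\Phi$ and $\overline\Phi$ are
maximally entangled and maximally classically correlated, respectively. With
$H$ the von Neumann entropy, we put $H(F|G)\equiv H(FG)-H(G)$,
$I(F;G)\equiv H(F)-H(F|G)$, and $I(F\rangle G)\equiv-H(F|G)$. For a state
$\sigma$ and an operator $\tau\geq0$ whose support contains that of $\sigma$,
the relative entropy is
$D(\sigma\|\tau)\equiv\Tr\sigma(\log\sigma-\log\tau)$.

\paragraph{Purifications.}
Let $\ket\alpha^{FG}$ and $\ket\beta^{FG'}$ be any vectors, with
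$|G|\leq|G'|$. There is an isometry $W:G\to G'$ such that
\begin{equation}
\|W\ket\alpha-\ket\beta\|^2\leq\|\alpha^F-\beta^F\|_1. \label{eq:uhlmann}
\end{equation}
Indeed, Uhlmann's theorem~\cite{U76} gives an isometry with
$\langle\beta|W\ket\alpha=\|\sqrt{\alpha^F}\sqrt{\beta^F}\|_1$. The left side
is then at most $\|\sqrt{\alpha^F}-\sqrt{\beta^F}\|_2^2$, which is at most the
right side by the Powers--St{\o}rmer inequality~\cite{PS70}. In the other
direction, the triangle inequality gives, for two vectors in the same space,
\begin{equation}
\|\alpha-\beta\|_1\leq
\bigl(\|\ket\alpha\|+\|\ket\beta\|\bigr)\,\|\ket\alpha-\ket\beta\|.
\label{eq:vec}
\end{equation}

\paragraph{Gaussian vectors.}
A random vector $\ket\Theta$ is Gaussian with covariance $\Sigma\geq0$ if it
is distributed as $\sqrt\Sigma\ket g$, where $\ket g$ has independent standard
complex Gaussian entries. Thus $\Ex\Theta=\Sigma$. For any linear map $K$, the
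vector $K\ket\Theta$ is Gaussian with covariance $K\Sigma K^\dag$. A sum of
independent Gaussian vectors is Gaussian, and the covariances add. The entries
$z_a\equiv\langle a\ket\Theta$ obey Wick's formula~\cite{R62}:
\begin{equation}
\Ex\,z_a\bar z_bz_c\bar z_d=\Sigma_{ab}\Sigma_{cd}+\Sigma_{ad}\Sigma_{cb}.
\label{eq:wick}
\end{equation}

\paragraph{Tests.}
Let $0\leq\Lambda\leq I$ and $s\equiv\Tr\Lambda\sigma$. Suppose that
$\Tr\Lambda\tau\leq2^{-r}$ and $\Tr\tau\leq d$, where $r$ is any real number.
Relative entropy does not increase under the measurement
$\{\Lambda,I-\Lambda\}$~\cite{L75}, and binary entropy is at most one, so
\begin{equation}
D(\sigma\|\tau)\geq s\log\frac{s}{\Tr\Lambda\tau}
+(1-s)\log\frac{1-s}{\Tr(I-\Lambda)\tau}
\geq sr-(1-s)\log d-1. \label{eq:test}
\end{equation}

\paragraph{An operator inequality.}
Every $\omega^{FG}\geq0$ satisfies
\begin{equation}
\omega^{FG}\leq|G|\,\omega^F\otimes I^G. \label{eq:dim}
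\end{equation}
This holds because the average of its $|G|^2$ conjugates by the generalized
Pauli operators on $G$ is $\omega^F\otimes\pi^G$, and one of these conjugates
is $\omega^{FG}$ itself.

\section{The information processing task}
\label{sec:task}

We use the catalytic model and the error criterion of Ref.~\cite{WH12}. The
initial state is
$\overline\Phi^{MM}\otimes\Phi^{RA_1}\otimes\Phi^{T_AT_B}$. Alice holds one
copy of the classical message $M$, the quantum message $A_1$, and the share
$T_A$ of the entanglement. Bob holds $T_B$. The other copy of $M$ and the
reference $R$ stay untouched.

Alice applies a channel $MA_1T_A\to A'^nS_ALA_2$. She keeps $S_A$ and sends
$A'^n$ through $n$ uses of the noisy channel $\cN^{A'\to B}$. She also sends
the classical register $L$ and the quantum register $A_2$ without noise. Bob
then applies a channel $B^nA_2T_BL\to\hat MB_1S_B$, where $\hat M$ is
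classical. The protocol is an $(n,C,Q,E,\epsilon)$ code if its final state
$\omega'$ satisfies
\begin{equation}
\bigl\|\omega'-\overline\Phi^{M\hat M}\otimes\Phi^{RB_1}\otimes
\Phi^{S_AS_B}\bigr\|_1\leq\epsilon \label{eq:error}
\end{equation}
and its net rates, which may have either sign, are given by
\begin{equation}
2^{nC}=\frac{|M|}{|L|},\qquad 2^{nQ}=\frac{|R|}{|A_2|},\qquad
2^{nE}=\frac{|S|}{|T|}. \label{eq:rates}
\end{equation}
Here $|S|\equiv|S_A|=|S_B|$ and $|T|\equiv|T_A|=|T_B|$. Dimensions are
integers, so rates are as usual understood as limits.

\begin{definition}[Dynamic Capacity Region]
A triple $(C,Q,E)$ is achievable if there are $(n,C_n,Q_n,E_n,\epsilon_n)$
codes with $(C_n,Q_n,E_n)\to(C,Q,E)$ and $\epsilon_n\to0$ as $n\to\infty$. The
region $\cC_{\mathrm{CQE}}(\cN)$ is the closure of the set of achievable
triples.
\end{definition}

\section{The dynamic capacity theorem}
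\label{sec:theorem}

A finite ensemble of pure states $\phi_x^{AA'}$, with $A$ any auxiliary
system, defines a state
\begin{equation}
\sigma^{XAB}\equiv\sum_xp(x)\proj x^X\otimes\cN^{A'\to B}(\phi_x^{AA'}).
\label{eq:state}
\end{equation}
Let $\cC^{(1)}_{\mathrm{CQE}}(\cN)$ be the set of triples that satisfy, for
some such state,
\begin{alignat}{2}
C+2Q&\leq I(AX;B)_\sigma&&=H(A|X)_\sigma+H(B)_\sigma-H(AB|X)_\sigma,
\label{eq:one}\\
Q+E&\leq I(A\rangle BX)_\sigma&&=H(B|X)_\sigma-H(AB|X)_\sigma,
\label{eq:two}\\
C+Q+E&\leq I(X;B)_\sigma+I(A\rangle BX)_\sigma&&=H(B)_\sigma-H(AB|X)_\sigma.
\label{eq:three}
\end{alignat}

\begin{theorem}[Dynamic Capacity~\cite{HW10b,WH12}]
\label{thm:main}
For every channel $\cN$ between finite-dimensional systems,
\[
\cC_{\mathrm{CQE}}(\cN)=\overline{\bigcup_{k=1}^\infty\frac1k\,
\cC^{(1)}_{\mathrm{CQE}}(\cN^{\otimes k})}.
\]
\end{theorem}

The proof has two independent parts.
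\begin{enumerate}
\item The direct part reaches the corner at which
(\ref{eq:one}--\ref{eq:three}) are all tight, and then adds the three noiseless
unit protocols.
\item The converse extracts from any code a state of the form~(\ref{eq:state})
for which (\ref{eq:one}--\ref{eq:three}) nearly hold.
\end{enumerate}

\section{Dynamic achievable rate region}
\label{sec:direct}

\subsection{Gaussian vectors decouple}

\begin{lemma}
\label{lem:gauss}
Let $\ket\Theta^{FG}$ be a Gaussian vector whose covariance $\Sigma$ has unit
trace. Let $K=\Pi_1\cdots\Pi_k$ be a product of orthogonal projectors on $FG$,
and put $\tilde\Sigma\equiv K\Sigma K^\dag$. Then
\begin{equation}
\Ex\|\Theta^F-\Sigma^F\|_1\leq
\sqrt{\rank\tilde\Sigma^F\cdot\Tr[(\tilde\Sigma^G)^2]}
+4\sum_{i=1}^k\sqrt{\Tr(I-\Pi_i)\Sigma}. \label{eq:gauss}
\end{equation}
\end{lemma}

\begin{proof}
The vector $\ket{\tilde\Theta}\equiv K\ket\Theta$ is Gaussian with covariance
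$\tilde\Sigma$. Applying (\ref{eq:wick}) to its entries $z_{fg}$ gives
\[
\Ex\Tr[(\tilde\Theta^F)^2]
=\sum_{f,f',g,g'}\Ex\,z_{fg}\bar z_{f'g}z_{f'g'}\bar z_{fg'}
=\Tr[(\tilde\Sigma^F)^2]+\Tr[(\tilde\Sigma^G)^2].
\]
Since $\Ex\tilde\Theta^F=\tilde\Sigma^F$, this says that
\begin{equation}
\Ex\|\tilde\Theta^F-\tilde\Sigma^F\|_2^2=\Tr[(\tilde\Sigma^G)^2].
\label{eq:variance}
\end{equation}
The vector $\ket{\tilde\Theta}$ lies almost surely in the support of
$\tilde\Sigma$, so $\tilde\Theta^F-\tilde\Sigma^F$ has rank at most
$\rank\tilde\Sigma^F$. By the Cauchy--Schwarz inequality, the first term in
(\ref{eq:gauss}) therefore bounds $\Ex\|\tilde\Theta^F-\tilde\Sigma^F\|_1$.

It remains to remove the tildes. We have
\[
\|\Sigma-\tilde\Sigma\|_1\leq\Ex\|\Theta-\tilde\Theta\|_1
\leq2\sum_i\Ex\bigl[\|\ket\Theta\|\,\|(I-\Pi_i)\ket\Theta\|\bigr]
\leq2\sum_i\sqrt{\Tr(I-\Pi_i)\Sigma}.
\]
The first step is convexity. The second uses (\ref{eq:vec}) and
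$I-K=\sum_i\Pi_1\cdots\Pi_{i-1}(I-\Pi_i)$. The third is Cauchy--Schwarz with
$\Ex\|\ket\Theta\|^2=1$. Tracing out $G$ and using the triangle inequality
finishes the proof.
\end{proof}

\subsection{A Gaussian code reaches the corner}

Fix a state $\sigma$ as in (\ref{eq:state}) and an isometric extension
$V:A'\to BZ$ of $\cN$. All entropies below refer to $\sigma$, extended to the
environment $Z$. Purity of the $\phi_x$ gives
$I(A\rangle BX)=H(B|X)-H(Z|X)$. Define $q$ and $e$ by
\begin{equation}
q+e=H(A|X),\qquad q-e=H(B|X)-H(Z|X). \label{eq:qe}
\end{equation}
Then $2q$ and $2e$ are the averages over $x$ of $I(A;B)$ and $I(A;Z)$, so both
are non-negative.

\begin{proposition}
\label{prop:corner}
The triple $(I(X;B),\,q,\,-e)$ belongs to $\cC_{\mathrm{CQE}}(\cN)$.
\end{proposition}

\begin{proof}
We may assume that $q>0$. Otherwise, tensor $\cN$ with a noiseless qubit
channel and each $\phi_x$ with an ebit. This raises the triple by $(0,1,0)$,
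and counting the $n$ noiseless qubits as the register $A_2$ lowers the net
rates by the same amount.

Fix $0<\delta<q/3$. We construct codes with $L$, $A_2$, $S_A$, $S_B$ trivial
and
\begin{equation}
|M|=\lfloor2^{nI(X;B)}\rfloor,\qquad|R|=\lfloor2^{n(q-3\delta)}\rfloor,\qquad
|T|=\lceil2^{ne}\rceil. \label{eq:sizes}
\end{equation}
Since $\delta$ is arbitrary, it is enough to show that their error tends to
zero.

\emph{Typical projectors.} Let $\bx=x_1\cdots x_n$ be drawn from
$p^{\otimes n}$. Put $\rho_\bx\equiv\bigotimes_i\phi_{x_i}^{A'}$ and
$\psi_\bx\equiv V^{\otimes n}\rho_\bx V^{\dag\otimes n}$. Consider the four
states
\[
\rho_\bx,\qquad\psi_\bx^{B^n},\qquad\psi_\bx^{Z^n},\qquad
\Ex\psi_\bx^{B^n}=(\sigma^B)^{\otimes n}.
\]
Let $\Pi_\bx^{A'}$, $\Pi_\bx^B$, $\Pi_\bx^Z$, $\Pi$ be their spectral
projectors for the interval $[2^{-n(h+\delta)},2^{-n(h-\delta)}]$, where $h$ is
$H(A|X)$, $H(B|X)$, $H(Z|X)$, $H(B)$, respectively. The weak law of large
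numbers, applied to the logarithms of the eigenvalues, shows that the expected
weight of each state outside its projector tends to zero. The operator
$\beta_\bx\equiv\Pi\,\Pi_\bx^B\psi_\bx^{B^n}\Pi_\bx^B\,\Pi$ has trace at most
one, and
\begin{equation}
\rank\Pi_\bx^Z\leq2^{n(H(Z|X)+\delta)},\qquad
\beta_\bx\leq2^{-n(H(B|X)-\delta)}I,\qquad
\Ex\beta_\bx\leq2^{-n(H(B)-\delta)}I. \label{eq:typical}
\end{equation}
The last bound holds because $\beta_\bx\leq\Pi\,\psi_\bx^{B^n}\Pi$.

\emph{The random vector.} Draw independent sequences $\bx_m$ from
$p^{\otimes n}$, one for each message $m$. Given these, draw independent
Gaussian vectors $\ket{\theta_m}^{RT_BA'^n}$ with covariances
$\pi^{RT_B}\otimes\rho_{\bx_m}$. Conditionally on the sequences, the vector
\[
\ket\Theta\equiv\frac1{\sqrt{|M|}}\sum_m\ket m^MV^{\otimes n}\ket{\theta_m}
\]
is Gaussian with covariance
\[
\Sigma=\frac1{|M|}\sum_m\proj m^M\otimes\pi^{RT_B}\otimes\psi_{\bx_m}.
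\]
We claim that both of the following quantities tend to zero in expectation:
\[
\eta_1\equiv\frac1{|M|}\sum_m\|\theta_m^{RT_B}-\pi^{RT_B}\|_1,\qquad
\eta_2\equiv\|\Theta^{MRZ^n}-\Sigma^{MRZ^n}\|_1.
\]
In each case we apply Lemma~\ref{lem:gauss} with the sequences fixed, and then
average over them using concavity of the square root. The last term of
(\ref{eq:gauss}) vanishes in the limit by typicality, so only the product under
the first square root needs attention.

For $\eta_1$, apply the lemma to $\ket{\theta_m}$ with $F=RT_B$, $G=A'^n$, and
$K=\Pi^{A'}_{\bx_m}$. By (\ref{eq:qe}) and (\ref{eq:sizes}), the product is at
most
\begin{equation}
|R||T|\,2^{-n(H(A|X)-\delta)}\leq2^{1-2n\delta}. \label{eq:enc}
\end{equation}

For $\eta_2$, apply it to $\ket\Theta$ with $F=MRZ^n$, $G=T_BB^n$, and
\[
K=\Pi\cdot\Bigl(\sum_m\proj m\otimes\Pi^B_{\bx_m}\Bigr)\cdot
\Bigl(\sum_m\proj m\otimes\Pi^Z_{\bx_m}\Bigr).
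\]
Here $\rank\tilde\Sigma^F\leq|M||R|\,2^{n(H(Z|X)+\delta)}$ and
$0\leq\tilde\Sigma^G\leq\pi^{T_B}\otimes\frac1{|M|}\sum_m\beta_{\bx_m}$. Hence
\begin{align*}
\Ex\bigl[\rank\tilde\Sigma^F\cdot\Tr[(\tilde\Sigma^G)^2]\bigr]
&\leq\frac{|R|}{|T|}\,2^{n(H(Z|X)+\delta)}\,
\frac1{|M|}\sum_{m,m'}\Ex\Tr\beta_{\bx_m}\beta_{\bx_{m'}}\\
&\leq\frac{|R|}{|T|}\,2^{n(H(Z|X)+2\delta)}
\bigl(2^{-nH(B|X)}+|M|\,2^{-nH(B)}\bigr)\\
&\leq2^{1-n\delta}.
\end{align*}
The second inequality uses the bound on $\beta_\bx$ in (\ref{eq:typical}) when
$m=m'$, and independence with the bound on $\Ex\beta_\bx$ when $m\neq m'$. The
third uses (\ref{eq:qe}) and (\ref{eq:sizes}). This proves the claim. For each
$n$, fix a realization in which $\eta_1+\eta_2$ is at most its expectation.

\emph{The encoder.} By (\ref{eq:enc}) and $H(A|X)\leq\log|A'|$, we have
$|R||T|\leq|A'|^n$ for large $n$. So (\ref{eq:uhlmann}), applied to
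$\ket\Phi^{RA_1}\ket\Phi^{T_AT_B}$ and $\ket{\theta_m}$ with $F=RT_B$, supplies
isometries $U_m:A_1T_A\to A'^n$ for which the unit vector
\[
\ket\Omega\equiv\frac1{\sqrt{|M|}}\sum_m\ket m^M\,V^{\otimes n}U_m
\ket\Phi^{RA_1}\ket\Phi^{T_AT_B}
\]
satisfies $\|\ket\Omega-\ket\Theta\|^2\leq\eta_1$. Alice applies $U_m$ when her
message is $m$. The state after the channel is then $\Omega$ with $M$ dephased.

\emph{The decoder.} Let $\ket{\xi_m}^{Z^nZ'}$ purify $\psi_{\bx_m}^{Z^n}$, with
$|Z'|\geq|T||B|^n$. Then
\[
\ket\Xi\equiv\frac1{\sqrt{|M|}}\sum_m\ket m^M\ket m^{\hat M}
\ket\Phi^{RB_1}\ket{\xi_m}^{Z^nZ'}
\]
purifies $\Sigma^{MRZ^n}$. So (\ref{eq:uhlmann}) supplies an isometry
$W:T_BB^n\to\hat MB_1Z'$ with $\|W\ket\Theta-\ket\Xi\|^2\leq\eta_2$. Bob applies
$W$, measures $\hat M$, and discards $Z'$.

Dephasing $M\hat M$ and tracing out $Z^nZ'$ turns $W\Omega W^\dag$ into the
final state $\omega'$. The same operation turns $\Xi$ into
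$\overline\Phi^{M\hat M}\otimes\Phi^{RB_1}$. By (\ref{eq:vec}), the error is at
most $2(\sqrt{\eta_1}+\sqrt{\eta_2})$, which tends to zero.
\end{proof}

\subsection{The corner is sufficient}

This step is that of Refs.~\cite{HW10b,WH12}. By (\ref{eq:qe}), the triple in
Proposition~\ref{prop:corner} makes (\ref{eq:one}--\ref{eq:three}) tight.
Entanglement distribution, super-dense coding~\cite{BW92}, and
teleportation~\cite{BBCJPW} are exact protocols with net yields $(0,-1,1)$,
$(2,-1,-1)$, and $(-2,1,-1)$. The invertible map
$(C,Q,E)\mapsto(C+2Q,\,Q+E,\,C+Q+E)$ sends these yields to
\[
(-2,0,0),\qquad(0,-2,0),\qquad(0,0,-2).
\]
Suppose a triple satisfies (\ref{eq:one}--\ref{eq:three}) with slacks
$t_1,t_2,t_3\geq0$. We reach it by running $\lfloor nt_i/2\rfloor$ copies of the
$i$th protocol in parallel with the codes above, since net rates add and the
error is unchanged. Thus
$\cC^{(1)}_{\mathrm{CQE}}(\cN)\subseteq\cC_{\mathrm{CQE}}(\cN)$. Now apply this
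to $\cN^{\otimes k}$, grouping $n$ channel uses into $\lfloor n/k\rfloor$ blocks
and ignoring the rest. Taking the closure proves the direct part of
Theorem~\ref{thm:main}.

\section{Catalytic converse proof from a single test}
\label{sec:converse}

Write $r_1,r_2,r_3$ for the left sides of (\ref{eq:one}--\ref{eq:three}) and
$J_1(\sigma),J_2(\sigma),J_3(\sigma)$ for the right sides. In this section $B$
abbreviates $B^n$.

\begin{proposition}
\label{prop:converse}
For every $(n,C,Q,E,\epsilon)$ code there is a state $\sigma$ of the
form~(\ref{eq:state}) for $\cN^{\otimes n}$ such that
\begin{equation}
r_i\leq\frac{J_i(\sigma)}n+\frac1n+\epsilon\bigl(|r_i|+\log|A'|\bigr),
\qquad i=1,2,3. \label{eq:converse}
\end{equation}
\end{proposition}

\begin{proof}
\emph{The state.} Let $K_{mlj}:A_1T_A\to A'^nS_AA_2$, indexed by $j$, be Kraus
operators of Alice's encoder for message $m$ and classical output $l$. Put
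$x\equiv(m,l,j)$ and $A\equiv RS_AA_2T_B$, and define a pure-state ensemble by
\[
\sqrt{p(x)}\,\ket{\phi_x}^{AA'^n}\equiv
\frac1{\sqrt{|M|}}\,K_x\ket\Phi^{RA_1}\ket\Phi^{T_AT_B},
\]
omitting any $x$ with $p(x)=0$. Let $\sigma$ be the resulting
state~(\ref{eq:state}), and put $\sigma_x\equiv\cN^{\otimes n}(\phi_x)$. For each
$m$ the encoder preserves trace and does not act on $RT_B$, so
\begin{equation}
\sum_{l,j}p(m,l,j)\,\phi_{mlj}^{RT_B}=\frac{\pi^{RT_B}}{|M|}. \label{eq:nosig}
\end{equation}

\emph{The test.} On receiving $l$, Bob applies an instrument
$\{\cD_{m|l}\}_m$ from $BA_2T_B$ to $B_1S_B$, whose outcome is $\hat M$. Using
the adjoint maps, define operators on $AB$ and on $XAB$ by
\[
\Lambda_{ml}\equiv\cD_{m|l}^\dag\bigl(\Phi^{RB_1}\otimes\Phi^{S_AS_B}\bigr),
\qquad\Lambda\equiv\sum_{x=(m,l,j)}\proj x\otimes\Lambda_{ml}.
\]
Then $0\leq\Lambda\leq I$. The number $s\equiv\Tr\Lambda\sigma$ is the
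probability that $\hat M=M$ and that both pairs pass the test for $\Phi$, so
$s\geq1-\epsilon$ by (\ref{eq:error}). Since $\sum_m\cD_{m|l}^\dag$ is unital,
$\sum_m\Tr_{RS_A}\Lambda_{ml}=I^{BA_2T_B}/(|R||S|)$. Hence, for every $l$ and
every state $\gamma^B$,
\begin{equation}
\sum_m\Tr\Lambda_{ml}(I^A\otimes\gamma^B)=\frac{|A_2||T|}{|R||S|}=2^{-n(Q+E)}.
\label{eq:count}
\end{equation}

\emph{The three operators.} Let $P_x$ project onto the support of $\phi_x^A$.
Its rank is at most $|A'|^n$, because $\phi_x$ is pure. Define
\begin{align*}
\tau_1&\equiv\sum_xp(x)\proj x\otimes\phi_x^A\otimes\sigma^B,\\
\tau_2&\equiv\sum_xp(x)\proj x\otimes P_x\otimes\sigma_x^B,\\
\tau_3&\equiv\sum_xp(x)\proj x\otimes P_x\otimes\sigma^B.
\end{align*}
Each has trace at most $|A'|^n$ and a support containing that of $\sigma$.
Expanding $\log\tau_i$ gives the rightmost expressions in
(\ref{eq:one}--\ref{eq:three}), so $D(\sigma\|\tau_i)=J_i(\sigma)$. We claim
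that
\begin{equation}
\Tr\Lambda\tau_i\leq2^{-nr_i},\qquad i=1,2,3. \label{eq:claim}
\end{equation}

For $\tau_2$, use $P_x\leq I$ and (\ref{eq:count}) with $\gamma=\sigma_x^B$.
Each term $\Tr\Lambda_{ml}(P_x\otimes\sigma_x^B)$ is at most $2^{-n(Q+E)}$, and
so is their average.

For $\tau_3$, (\ref{eq:nosig}) gives $\sum_jp(m,l,j)P_{mlj}\leq I^A/|M|$.
Summing (\ref{eq:count}) over $l$, with $\gamma=\sigma^B$, yields
\[
\Tr\Lambda\tau_3\leq\frac{|L|}{|M|}\,2^{-n(Q+E)}=2^{-n(C+Q+E)}.
\]

For $\tau_1$, apply (\ref{eq:dim}) with $G=S_AA_2$ and then (\ref{eq:nosig}):
\[
\sum_jp(m,l,j)\,\phi_{mlj}^A\leq\frac{|S||A_2|}{|R||T|}\,\frac{I^A}{|M|}
=2^{n(E-Q)}\frac{I^A}{|M|}.
\]
The same sum over $m$ and $l$ now gives
$\Tr\Lambda\tau_1\leq2^{n(E-Q)}2^{-n(C+Q+E)}=2^{-n(C+2Q)}$.

This proves (\ref{eq:claim}). By (\ref{eq:test}),
\[
J_i(\sigma)\geq s\,nr_i-(1-s)\,n\log|A'|-1,
\]
and (\ref{eq:converse}) follows because $0\leq1-s\leq\epsilon$.
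\end{proof}

Now let $(C,Q,E)$ be achievable by codes with rates $(C_n,Q_n,E_n)$. These rates
converge and $\epsilon_n\to0$, so the last two terms of (\ref{eq:converse}) sum
to at most some $\delta_n\to0$, for all three values of $i$. The coefficient of
$Q$ in every $r_i$ is at least one. Therefore
\[
(C_n,\,Q_n-\delta_n,\,E_n)\in\frac1n\,\cC^{(1)}_{\mathrm{CQE}}(\cN^{\otimes n}).
\]
These points converge to $(C,Q,E)$, which completes the proof of
Theorem~\ref{thm:main}.

\section{Conclusion}

Each half of the dynamic capacity theorem comes down to one identity. The
variance formula (\ref{eq:variance}) produces the code, and the normalization
(\ref{eq:count}) of the decoder produces all three outer bounds. Only the ratios
in (\ref{eq:rates}) enter these bounds, so catalysts whose size grows
arbitrarily fast with $n$ do not enlarge the region.

The argument leaves the regularization in place. Removing it for Hadamard and
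erasure channels is a separate question of additivity, treated in
Ref.~\cite{WH12}. It would be interesting to know whether the two identities
also shorten the proof of the static capacity theorem~\cite{HW10b,W26}.

\end{document}
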